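# Companding Bounds from One Cubic Inequality: A Short Proof of the RiCoTA High-Rate Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A distortion bound for a compander has to convert cell widths into an integral of the point density. The main theorem on the Riemannian Companding Token Autoencoder (RiCoTA) makes this conversion through a Riemann-sum limit, and then minimizes the resulting integral by Hölder's inequality. We show that the limit is unnecessary. The inequality that gives the optimal density on the unit interval also gives the distortion bound when applied to a single cell, and it follows from $(x-y)^2(x+2y)\ge0$. This proves the full theorem, with its constant and all its optimality statements. The bound we obtain holds at every alphabet size, and the point density need be neither continuous nor bounded away from zero. We also recover the accompanying scalar expansion and generation bound.

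## 1 Introduction

A quantizer placed before a nonlinear decoder should use short cells where the decoder moves quickly. Theorem 1 of Anonymous (2026), hereafter *the source*, makes this precise for manifold-valued decoders with uniform resampling inside cells. With $m$ coordinates and $K$ cells per coordinate, it bounds the mean squared geodesic distortion by

$$
\frac{m}{6K^2}\sum_{j=1}^m\int_0^1\frac{\gamma_j}{\lambda_j^2}+o(K^{-2}),
$$

where $\gamma_j$ is the decoder response and $\lambda_j$ is the point density. It also identifies $\lambda_j\propto\gamma_j^{1/3}$ as the best allocation for this bound.

The source follows the classical route to Bennett's integral (Bennett, 1948). It chooses a mean-value point in each cell, expands the distortion there, sums the remainders, and passes to the limit in a Riemann sum. It then repeats the calculation with earlier coordinates already resampled.

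We replace this evaluation with an inequality. Every cell $B$ has $\lambda$-mass $1/K$, and therefore satisfies

$$
|B|^3\le K^{-2}\int_B\lambda^{-2}.
$$

The left side is six times the cell's contribution to the squared latent error. The right side is already an integral over the cell, so the bounds for different cells add up directly. The same inequality, used on $[0,1]$, gives the cube-root law.

## 2 Problem Setup

**Core notation.** Let $(\mathcal M,g)$ be a connected Riemannian manifold, and let $d=d_g/a$ be its geodesic distance divided by a fixed scale $a>0$. The random vector $U\in[0,1]^m$ has uniform marginals and arbitrary dependence. The measurable decoder $\mathcal D:[0,1]^m\to\mathcal M$ is differentiable along the coordinate segments used below. Put

$$
\Gamma_j(u)=a^{-2}\|\partial_j\mathcal D(u)\|_g^2,
\qquad
\gamma_j(s)=\mathbb E[\Gamma_j(U)\mid U_j=s].
$$

Our $m$ and $K$ are the source's $m_0$ and $K_0$. We omit its inactive coordinates, which never move and contribute no distortion.

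A *density* is a measurable $\lambda\ge0$ on $[0,1]$ with integral one. Each coordinate has a density $\lambda_j$, positive almost everywhere. Its *cells* are the $K$ consecutive intervals $B$ with $\int_B\lambda_j=1/K$. If $U_j$ lies in the cell $B$ with left endpoint $b$, set

$$
\widetilde U_j=b+\xi_j|B|,
$$

where $\xi$ is uniform on $[0,1)^m$ and independent of $U$. Resampling one coordinate at a time defines

$$
U^{[j]}=(\widetilde U_1,\dots,\widetilde U_j,U_{j+1},\dots,U_m),
\qquad
\delta_j=d\big(\mathcal D(U^{[j-1]}),\mathcal D(U^{[j]})\big),
$$

and the hybrid response $\gamma^{\rm hyb}_{j,K}(s)=\mathbb E[\Gamma_j(U^{[j-1]})\mid U_j=s]$.

**Assumptions.** For each $j$ we assume the following.

- **(A1)** The response $\gamma_j$ has a continuous version on $[0,1]$. We use this version and write $\kappa_j$ for its modulus of continuity.
- **(A2)** The integral $\Lambda_j=\int_0^1\lambda_j^{-2}$ is finite.
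- **(A3)** There is a function $\omega_j\ge0$, independent of $K$, with $\omega_j(h)\to0$ as $h\to0$, such that whenever $|\widetilde U_j-U_j|\le h$,
$$
\big|\delta_j^2-\Gamma_j(U^{[j-1]})(\widetilde U_j-U_j)^2\big|
\le\omega_j(h)(\widetilde U_j-U_j)^2.
$$
- **(A4)** As $K\to\infty$, $\epsilon_{j,K}:=\|\gamma^{\rm hyb}_{j,K}-\gamma_j\|_{L^\infty(0,1)}\to0$.

Assumption (A1) is taken from the source's Theorem C.6. Assumption (A3) is its Eq. (53) on the hybrid paths, and (A4) is its Eq. (70). The source also requires $\lambda_j$ to be continuous and bounded away from zero, which implies (A2).

## 3 Cellwise Domination

The argument uses one inequality and one error term.

### 3.1 The cubic inequality

We read $0/0$ as $0$, and $x/0$ as $+\infty$ for $x>0$.

**Lemma 1 (Cubic Hölder inequality).** *Let $f,\lambda\ge0$ have finite, positive integrals over an interval $B$. Then*

$$
\Big(\int_B f\Big)^3\le\Big(\int_B\lambda\Big)^2\int_B\frac{f^3}{\lambda^2},
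\tag{1}
$$

*with equality exactly when $f$ is a constant multiple of $\lambda$ almost everywhere on $B$.*

Taking $f=1$ on a cell of coordinate $j$ gives

$$
|B|^3\le\frac1{K^2}\int_B\lambda_j^{-2}.
\tag{2}
$$

Taking $f=\gamma_j^{1/3}$ on $[0,1]$ will give the optimal allocation.

### 3.2 One constant per cell

Let $h_{j,K}$ be the largest cell width in coordinate $j$, and define

$$
\eta_{j,K}=\omega_j(h_{j,K})+\epsilon_{j,K}+\kappa_j(h_{j,K}).
\tag{3}
$$

By (2), $h_{j,K}^3\le\Lambda_j/K^2$. Hence $\eta_{j,K}\to0$.

On a cell $B$, we will replace the response and its errors by the constant $c_B=\inf_B\gamma_j+\eta_{j,K}$. By (A1) and (A4),

$$
\gamma^{\rm hyb}_{j,K}(s)+\omega_j(h_{j,K})
\;\le\;c_B\;\le\;\gamma_j(s)+\eta_{j,K}
\qquad\text{for almost every }s\in B.
\tag{4}
$$

## 4 Theoretical Analysis

Write $J_j(\lambda)=\int_0^1\gamma_j/\lambda^2$ and $Z_j=\int_0^1\gamma_j^{1/3}$. The following theorem contains the source's Theorem 1. Its complete proof, including that of Lemma 1, is in Appendices A.1–A.3.

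**Theorem 1 (Distortion bound and optimal allocation).** *Assume (A1)–(A4).*

*(a) For every $K$,*

$$
\mathbb E\,d^2\big(\mathcal D(U),\mathcal D(\widetilde U)\big)
\le\frac{m}{6K^2}\sum_{j=1}^m\big(J_j(\lambda_j)+\eta_{j,K}\Lambda_j\big).
\tag{5}
$$

*As $K\to\infty$, the right side is $\frac{m}{6K^2}\sum_jJ_j(\lambda_j)+o(K^{-2})$.*

*(b) Every density satisfies $J_j(\lambda)\ge Z_j^3$. If $Z_j>0$, equality holds exactly when $\lambda=\gamma_j^{1/3}/Z_j$ almost everywhere. In particular, $Z_j^3$ is at most the uniform-cell value $J_j(1)$.*

*(c) For $\tau>0$, the density $\lambda_{j,\tau}\propto(\gamma_j+\tau)^{1/3}$ is continuous and bounded away from zero, and*

$$
Z_j^3\le J_j(\lambda_{j,\tau})\le(Z_j+\tau^{1/3})^3.
$$

The leading term therefore has infimum $\frac{m}{6K^2}\sum_jZ_j^3$, both over our class of densities and over the source's smaller class. The cube-root densities attain it whenever they belong to the class considered. For example, $\gamma_j(s)=s$ has a cube-root density that satisfies (A2), although it vanishes at zero.

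The next two results are not needed for Theorem 1. They recover the source's Eq. (8) and its Theorem 2.

**Proposition 1 (Scalar expansion).** *Suppose (A1)–(A4) hold for an index $j$, and $\lambda_j$ is continuous and positive on $[0,1]$. Then*

$$
\mathbb E\,\delta_j^2=\frac{J_j(\lambda_j)}{6K^2}+o(K^{-2}).
$$

To obtain the distortion from resampling a single coordinate, list that coordinate first. Its hybrid response then equals its response, so (A4) is automatic.

For the generation bound, let $X\sim\rho$, let $Q$ map $\mathcal M$ to a finite code set, and let $\Pi$ be the law of $Q(X)$. A measurable map $\mathrm{Rec}(c,\xi)\in\mathcal M$ reconstructs a code using noise $\xi$ independent of $X$. For a code law $P$, let $\rho_P$ be the law of $\mathrm{Rec}(C',\xi)$, where $C'\sim P$ is independent of $\xi$.

**Theorem 2 (Generation bound).** *Suppose $\mathcal L=\mathbb E\,d^2(X,\mathrm{Rec}(Q(X),\xi))$ and $\mathrm{KL}(\Pi\|P)$ are finite. Suppose also that one set of geodesic diameter $R<\infty$ contains $\mathrm{Rec}(c,\xi)$ almost surely for every $c$. Then the Wasserstein-1 distance for $d_g$ satisfies*

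$$
W_1(\rho,\rho_P)\le a\sqrt{\mathcal L}+R\sqrt{\tfrac12\mathrm{KL}(\Pi\|P)}.
$$

For compact $\mathcal M$, take the set to be $\mathcal M$. Taking the closed reconstruction range gives the source's Corollary C.15.

## 5 Related Work

**Bennett's integral.** The distortion integral and the cube-root law go back to Bennett (1948) and Panter & Dite (1951). Rigorous limit theorems include Linder (1991) and Kreitmeier & Linder (2011, Proposition 4.2), the latter for measurable point densities bounded away from zero. Adler et al. (2022) obtain a limit for KL loss by dominated convergence. Ang et al. (2026) use mean-value cell widths in a weighted problem. Reznik (2026) gives a short proof for a one-sided loss through a uniform expansion over cells. These arguments identify a limit, whereas Theorem 1 needs only an upper bound.

**Functional and randomized quantization.** Conditional sensitivity profiles appear in Misra et al. (2011) and Sun et al. (2012). They obtain exact multivariate asymptotics for deterministic reconstruction, assuming a joint density and second derivatives. Randomized reconstruction that preserves the input law is studied by Li et al. (2011). We take the manifold formulation, the hybrid vectors, and the telescoping step from the source.

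**Cell inequalities and couplings.** Lemma 1 is a case of Hölder's inequality, and its tangent-line proof is standard. Summed over cells, (2) is the data-processing inequality for Rényi divergence of order three (van Erven & Harremoës, 2014). Kreitmeier & Linder (2011, Proposition 4.8) give the corresponding limit. Bounding errors on intervals of equal mass is also familiar in free-knot approximation (DeVore, 1998). Our contribution is to observe that (2) and (4) replace the asymptotic calculation in the source's theorem. Theorem 2 uses textbook maximal coupling, and its split into reconstruction error and latent mismatch has precedents such as Patrini et al. (2018).

## 6 Comparison of the Proofs

The source proves its theorem through Lemma C.5 and Theorems C.6–C.7. This is the only earlier proof of that statement known to us.

| Task | Source (its equation numbers) | This paper |
|---|---|---|
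| Relate widths to the density | Mean-value points (57) | Lemma 1 on a cell |
| Handle a varying response | Position-dependent error kernel and summed remainders (52), (58)–(61) | The constant $c_B$ |
| Obtain the integral | Riemann-sum limit (62) | Add the cell bounds |
| Handle earlier resampling | Second cell calculation (74)–(76) | Already included in $c_B$ |
| Optimize the density | Hölder (63) | Lemma 1 on $[0,1]$ |
| Compare with uniform cells | Jensen (64) | Set $\lambda=1$ |
| Regularize | Dominated convergence (66) | Use $\gamma\le\gamma+\tau$ |

Both proofs use the variance of a uniform variable, the uniform continuity of $\gamma_j$, and telescoping over coordinates.

## 7 Limitations and Future Work

As in the source, the decoder and the latent law are fixed. The optimality statement concerns the leading term of the bound, and we do not claim that the factor $m$ is sharp. Numerical use of (5) requires estimates of the three terms in (3). Obtaining those estimates for a trained decoder is a separate problem.

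## 8 Conclusion

The distortion bound and the cube-root allocation follow from the same inequality, applied first to a cell and then to the unit interval. This proves the RiCoTA high-rate theorem without deriving Bennett's limit, and it gives an explicit remainder at each alphabet size.

## A Proofs

### A.1 The cubic inequality

*Proof of Lemma 1.* By homogeneity, assume $\int_Bf=\int_B\lambda=1$. For $x\ge0$ and $y>0$,

$$
\frac{x^3}{y^2}-(3x-2y)=\frac{(x-y)^2(x+2y)}{y^2}.
$$

Thus $x^3/y^2\ge3x-2y$, with equality exactly when $x=y$. Under our conventions this also holds for $y=0$. Substituting $x=f$, $y=\lambda$ and integrating gives $\int_Bf^3/\lambda^2\ge1$, with equality exactly when $f=\lambda$ almost everywhere. $\square$

### A.2 The distortion bound

*Proof of Theorem 1(a).* Fix $K$, a coordinate $j$, and one of its cells $B$. We may assume $\eta_{j,K}<\infty$, since otherwise (5) is trivial.

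The noise $\xi_j$ is independent of $(U_j,U^{[j-1]})$, so

$$
\mathbb E[\Gamma_j(U^{[j-1]})\mid U_j,\xi_j]=\gamma^{\rm hyb}_{j,K}(U_j).
$$

Since $\widetilde U_j$ is a function of $(U_j,\xi_j)$, (A3) and the left half of (4) give, almost surely on $\{U_j\in B\}$,

$$
\mathbb E[\delta_j^2\mid U_j,\xi_j]\le c_B(\widetilde U_j-U_j)^2.
\tag{6}
$$

The event $\{U_j\in B\}$ has probability $|B|$. Given this event, $U_j$ and $\widetilde U_j$ are independent and uniform on $B$, so their mean squared difference is $2\cdot|B|^2/12$. Using (6), then (2), then the right half of (4), we obtain

$$
\mathbb E\big[\delta_j^2\mathbf 1_{\{U_j\in B\}}\big]
\le\frac{c_B|B|^3}{6}
\le\frac1{6K^2}\int_B\frac{c_B}{\lambda_j^2}
\le\frac1{6K^2}\int_B\frac{\gamma_j+\eta_{j,K}}{\lambda_j^2}.
\tag{7}
$$

By the triangle inequality and Cauchy–Schwarz,

$$
d^2\big(\mathcal D(U),\mathcal D(\widetilde U)\big)\le\Big(\sum_j\delta_j\Big)^2\le m\sum_j\delta_j^2.
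$$

Summing (7) over cells and coordinates proves (5). The asymptotic form follows from $\eta_{j,K}\to0$. $\square$

### A.3 Optimal allocation

*Proof of Theorem 1(b).* The claim is trivial if $Z_j=0$. Otherwise apply Lemma 1, with its equality case, to $f=\gamma_j^{1/3}$ on $[0,1]$. The comparison with uniform cells is the case $\lambda=1$. $\square$

*Proof of Theorem 1(c).* The function $(\gamma_j+\tau)^{1/3}$ is continuous and at least $\tau^{1/3}$. The lower bound on $J_j(\lambda_{j,\tau})$ is part (b). For the upper bound,

$$
J_j(\lambda_{j,\tau})
\le\int_0^1\frac{\gamma_j+\tau}{\lambda_{j,\tau}^2}
=\Big(\int_0^1(\gamma_j+\tau)^{1/3}\Big)^3
\le(Z_j+\tau^{1/3})^3,
$$

where the last step uses $(x+\tau)^{1/3}\le x^{1/3}+\tau^{1/3}$. $\square$

This completes the proof of the main theorem.

### A.4 The scalar expansion

*Proof of Proposition 1.* Summing (7) over cells gives the upper bound. For the lower bound, put $c_B'=(\sup_B\gamma_j-\eta_{j,K})_+$. The other side of (A3), together with (A1), (A4), and $\delta_j^2\ge0$, gives (6) reversed, with $c_B'$ in place of $c_B$.

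Let $r_K=\max_B(\sup_B\lambda_j/\inf_B\lambda_j)$. Since $\lambda_j$ is uniformly continuous and bounded away from zero, $r_K\to1$. For each $s\in B$,

$$
1/K=\int_B\lambda_j\le|B|\,r_K\lambda_j(s).
$$

Hence $|B|^2\ge(Kr_K\lambda_j(s))^{-2}$, and integrating over $B$ gives $|B|^3\ge(Kr_K)^{-2}\int_B\lambda_j^{-2}$. Because $c_B'\ge0$ and $c_B'\ge\gamma_j-\eta_{j,K}$ on $B$,

$$
\mathbb E\,\delta_j^2
\ge\sum_B\frac{c_B'|B|^3}{6}
\ge\frac{J_j(\lambda_j)-\eta_{j,K}\Lambda_j}{6K^2r_K^2}
=\frac{J_j(\lambda_j)}{6K^2}+o(K^{-2}).
\qquad\square
$$

### A.5 Generation control

*Proof of Theorem 2.* Put $C=Q(X)$, $E=\{c:\Pi(c)>P(c)\}$, and $t=\Pi(E)-P(E)$. Using randomness independent of $(X,\xi)$, set $C'=C$ with probability $\min\{1,P(C)/\Pi(C)\}$. Otherwise draw $C'$ from $(P-\Pi)_+/t$; this case does not arise when $t=0$. Then $C'$ has law $\min(\Pi,P)+(P-\Pi)_+=P$, it is independent of $\xi$, and $\Pr(C'\ne C)\le t$.

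Decode both codes with the same noise. Almost surely,

$$
d_g\big(X,\mathrm{Rec}(C',\xi)\big)
\le d_g\big(X,\mathrm{Rec}(C,\xi)\big)+R\,\mathbf 1_{\{C'\ne C\}}.
$$

Taking expectations and applying Cauchy–Schwarz gives $W_1(\rho,\rho_P)\le a\sqrt{\mathcal L}+Rt$.

It remains to show Pinsker's inequality $2t^2\le\mathrm{KL}(\Pi\|P)$, for which we include the standard argument (see Boucheron et al., 2013). Let $\varphi(x)=\log\sum_cP(c)e^{x\mathbf 1_E(c)}$. Then $\varphi(0)=0$ and $\varphi'(0)=P(E)$. Also $\varphi''\le1/4$, because it is the variance of an indicator under a tilted law. By Jensen's inequality and Taylor's theorem,

$$
x\,\Pi(E)-\mathrm{KL}(\Pi\|P)
=\mathbb E\log\frac{P(C)e^{x\mathbf 1_E(C)}}{\Pi(C)}
\le\varphi(x)\le xP(E)+\frac{x^2}{8}.
$$

Choosing $x=4t$ finishes the proof. $\square$
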